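# The Stability Threshold for Tracking Fixed Points under Independent Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a network of $N$ agents can track the fixed points of time-varying Euclidean contractions if each packet is dropped independently with probability $p$ and the agents reuse the last values they received. For fixed $p$, the critical contraction factor is, up to constants,
$$N^{-1/2}\exp\Big(\tfrac12\sqrt{\ln N\,\ln(1/p)}\Big).$$
Below it, the root-mean-square tracking error obeys the synchronous bound up to a factor of three. Above it, the iterates can diverge exponentially with probability one. The same expression gives the largest safe step size of distributed gradient descent. Random losses are therefore almost as restrictive as arbitrary delays. The effect is nonlinear: affine and projected affine maps are stable under a condition that does not involve $N$.

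## I. Introduction

Many real-time algorithms apply one step of a time-varying contraction per sampling period,
$$x^{t+1}=f^t(x^t),$$
in order to follow the fixed point $x^{*,t}$ of $f^t$. In a distributed implementation, agent $i$ evaluates the block $f_i^t$ at its own variable and the last values received from the others. If the maps contract in a block-maximum norm, outdated values do not destroy stability [2], [3]. Maps that come from optimization, however, often contract only in the Euclidean norm.

Bernstein and Dall'Anese [1] addressed this case. They state a tracking bound for bounded delays when the contraction factor satisfies $L<1/\sqrt{N_d+1}$, where $N_d$ is the largest number of outdated variables at one agent. Their experiments instead drop packets at random. With independent drops the delays are unbounded, and $N_d=N-1$ on a complete graph. Is a condition like $L<N^{-1/2}$ only the price of a worst-case analysis, or is it needed even when losses are random?

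There is a reason to expect no dependence on $N$. Suppose that the delay patterns of the agents were identically distributed and independent of the iterates. The local copies $y_i$ would then have the law of a single vector $y$, and $\sum_i\mathbb E\|f_i(y_i)\|^2=\mathbb E\|f(y)\|^2$. Independence fails, however. A copy that is old now was already outdated in earlier steps, and it has influenced the iterates. This paper finds the size of that effect. Define
$$\Lambda(d,p):=\max_{k\ge2}\min\{A_{k+1},B_k\},\qquad A_k:=(dp^k)^{-1/2},\quad B_k:=d^{-\frac{k-2}{2k-2}}. \tag{1}$$
For fixed $p$, $\Lambda(N,p)$ has the order displayed in the abstract. The contribution has three parts.

(i) If each variable is used by at most $d$ agents, tracking succeeds when $L$ is below a constant times $\Lambda(d,p)$. Relaxation extends this to every $L<1$ (Theorem 1).

(ii) The condition is necessary up to constants. Above it, gradient descent on a fixed strongly convex function can diverge in mean square (Theorem 3), and a periodic sequence of contractions can diverge almost surely (Theorem 4). These examples use vector blocks. For scalar agents the threshold still decays polynomially in $N$ (Theorem 5).

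(iii) For projected affine maps, the dependence on the network disappears (Theorem 2).

The classical theory of partial asynchrony assumes bounded delays, and its step sizes shrink with the delay bound and with $N$ [3], [4]. A related approach to time-varying problems appears in [5]. Todescato et al. [6] study the reuse of last received values and prove convergence for sufficiently small steps. Random coordinate updates of a common vector are analyzed in [7]. Sharper bounds are known when one randomly chosen block is updated at a time [8], [9], and [10] questions the independence assumptions that are common in that setting. For linear systems, mean-square stability over lossy links is a problem with multiplicative noise [11]. I know of no earlier result that gives the threshold for nonlinear maps under independent drops, or shows that it tends to zero.

Section II proves the tracking bounds and Section III the divergence results. Section IV treats gradient methods, and Section V concludes.

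## II. Tracking under Independent Packet Drops

### A. Model

Agent $i\in\{1,\dots,N\}$ owns a block $x_i\in\mathbb R^{m_i}$. The map $f_i^t$ depends only on $x_i$ and on the blocks $x_j$ with $j\in\mathcal N_i$. Each $j$ belongs to at most $d-1$ of the sets $\mathcal N_i$, where $d\ge2$. Norms are Euclidean, and $\|X\|_{\rm ms}:=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 1.** Each $f^t:\mathbb R^m\to\mathbb R^m$ is $L$-Lipschitz with $L<1$, and $\|x^{*,t+1}-x^{*,t}\|\le\sigma$.

**Assumption 2.** The variables $\xi_{ij}^t\in\{0,1\}$, for $i\ne j$ and $t\in\mathbb Z$, are independent, with $\mathbb P(\xi^t_{ij}=0)=p\in(0,1)$. Also, $\xi^t_{ii}=1$.

Here $\xi_{ij}^t=1$ means that agent $i$ receives $x_j^t$. Put $q:=1-p$. The ages and the local copy of agent $i$ are
$$a_{ij}^t:=\min\{a\ge0:\xi_{ij}^{t-a}=1\},\qquad y_i^t:=\big(x_j^{t-a_{ij}^t}\big)_{j},$$
where $x^0$ is deterministic and $x^s:=x^0$ for $s<0$. For $\gamma\in(0,1]$, the algorithm is
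$$x_i^{t+1}=(1-\gamma)x_i^t+\gamma\big(f_i^t(y_i^t)+w_i^t\big). \tag{2}$$
The choice $\gamma=1$ gives the asynchronous iteration of [1], with inexact evaluation modeled as an additive error.

**Assumption 3.** The sequence $w$ is independent of $\xi$, and $\|w^t\|_{\rm ms}\le e_f$.

Write $\Lambda=\Lambda(d,p)$. Lemma 3 in the Appendix collects its elementary properties, including $d^{-1/2}\le\Lambda\le1$.

### B. The Error Caused by Outdated Copies

Define
$$r^t:=\big(f_i^t(y_i^t)-f_i^t(x^t)\big)_i,\qquad \Delta^t:=x^t-x^{t-1},\qquad v_t:=\|\Delta^t\|_{\rm ms}.$$
The following lemma holds for any Lipschitz constant $L$. Its proof resamples the incoming links of one agent at a time, a device familiar from the Efron–Stein inequality [12].

**Lemma 1.** Suppose that $\gamma L\le c\Lambda$ with $c\le1/3$. There are weights $c_n\ge0$ with $\sum_nc_n\le14c/q$ such that, for all $t\ge0$,
$$\gamma\|r^t\|_{\rm ms}\le\sum_{n\ge0}c_nv_{t-n}. \tag{3}$$

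*Proof.* The iterate $x^s$ depends only on $w$ and on link variables of times before $s$. The event $\{a_{ij}^t>n\}$ depends on times $t-n,\dots,t$. It is therefore independent of $\Delta^{t-n}$, and it has probability $p^{n+1}$ for $i\neq j$. Moreover,
$$x_j^t-x_j^{t-a}=\sum_{n\ge0}\mathbb 1\{a>n\}\Delta_j^{t-n}. \tag{4}$$
Fix $t$ and $k\ge2$. Put $f=f^t$, $\tau=t-k+1$, $g=\gamma L\sqrt d$, and $S=\sum_{n<k}p^{(n+1)/2}v_{t-n}$.

*Step 1: truncation.* Let $\zeta_i$ be the array $(\xi_{ij}^s)$ over all $j$ and $\tau\le s\le t$, with the entries $\xi_{ii}^s$ replaced by independent Bernoulli($q$) variables that do not affect the algorithm. All the arrays $\zeta_i$ have the same law.

For such an array $\zeta$, let $a_j\le k$ be the number of consecutive zeros ending at time $t$ in row $j$. For a trajectory $X=(x^s)$, put $Y(\zeta,X):=(x_j^{t-a_j})_j$. The vectors $y_i^t$ and $Y(\zeta_i,X)$ differ only in block $i$ and in blocks of age greater than $k$. By (4) and Minkowski's inequality,
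$$\big\|\big(f_i(y_i^t)-f_i(Y(\zeta_i,X))\big)_i\big\|_{\rm ms}\le LS+L\sqrt d\sum_{n\ge k}p^{(n+1)/2}v_{t-n}. \tag{5}$$

*Step 2: resampling.* Let $H_i(\zeta,X):=f_i(Y(\zeta,X))-f_i(x^t)$. Draw one further array $\zeta'$, independent of everything else. Let $X^{[i]}$ be the trajectory obtained when $\zeta_i$ is replaced by $\zeta'$. Define
$$\delta^{[i]}:=X^{[i]}-X,\qquad J_s^2:=\max_{s'\le s}\sum_i\mathbb E\|\delta^{[i],s'}\|^2.$$
The pair $(\zeta',X^{[i]})$ has the law of $(\zeta_i,X)$, so $\mathbb E\|H_i(\zeta_i,X)\|^2=\mathbb E\|H_i(\zeta',X^{[i]})\|^2$. Also,
$$\|H_i(\zeta',X^{[i]})\|\le\|H_i(\zeta',X)\|+L\|Y(\zeta',\delta^{[i]})\|+L\|\delta^{[i],t}\|.$$
In the first term on the right, all agents are evaluated at the same point. Hence
$$\sum_i\|H_i(\zeta',X)\|^2\le L^2\|Y(\zeta',X)-x^t\|^2,$$
and by (4) the expectation is at most $L^2S^2$.

For the second term, the event that row $j$ of $\zeta'$ has age $a$ is independent of $\delta^{[i],t-a}$. Thus $\sum_i\mathbb E\|Y(\zeta',\delta^{[i]})\|^2\le J_t^2$. It follows that
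$$\big\|(H_i(\zeta_i,X))_i\big\|_{\rm ms}\le LS+2LJ_t. \tag{6}$$

*Step 3: growth of the influence.* We have $J_s=0$ for $s\le\max\{\tau,0\}$. For later times, write $\delta^{[i],s+1}$ as the sum of three vectors.

The first has block $i$ equal to $\delta_i^{[i],s}$ and every other block equal to $(1-\gamma)\delta_l^{[i],s}$. Its norm is at most $\|\delta^{[i],s}\|$.

The second is supported on block $i$, where it is the difference of the increments of the two trajectories. These trajectories have the same law, so the mean squares sum over $i$ to at most $4v_{s+1}^2$.

The third has blocks $\gamma(f_l^s(y_l^{[i],s})-f_l^s(y_l^s))$ for $l\ne i$. Agent $l$ has the same ages in both trajectories, and $\{a_{lj}^s=a\}$ is independent of $\delta^{[i],s-a}$. Its mean square is therefore at most
$$\gamma^2L^2\Big(\mathbb E\|\delta^{[i],s}\|^2+(d-1)\sum_{a\ge0}qp^a\,\mathbb E\|\delta^{[i],s-a}\|^2\Big).$$
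The sum of this expression over $i$ is at most $g^2J_s^2$.

Consequently $J_{s+1}\le(1+g)J_s+2v_{s+1}$, and
$$J_t\le2\sum_{n=0}^{k-2}(1+g)^nv_{t-n}. \tag{7}$$

*Step 4: choice of $k$.* Combining (5)–(7) and using $1-\sqrt p\ge q/2$ gives (3) with
$$\sum_nc_n\le\gamma L\Big[\frac2q\Big(2+\sqrt{dp^{k+1}}\Big)+4(2+g)^{k-2}\Big].$$
Let $k$ attain the maximum in (1), and put $\beta=d^{1/(2k-2)}$. Then
$$\gamma L\le c,\qquad\gamma L\sqrt{dp^{k+1}}\le c,\qquad\gamma L\beta^{k-2}\le c,\qquad g\le c\beta.$$
If $\beta\ge3$, then $2+g\le\beta$ and the sum is at most $10c/q$. If $\beta<3$, then $g\le3c$, and using $k=2$ instead bounds the sum by $14c/q$. ∎

### C. Tracking Bounds

**Theorem 1.** Under Assumptions 1–3, suppose that
$$\gamma L\le\frac{q(1-L)}{100}\,\Lambda(d,p).$$
Then
$$\limsup_{t\to\infty}\|x^t-x^{*,t}\|_{\rm ms}\le\frac{3\,(e_f+\sigma/\gamma)}{1-L}. \tag{8}$$

*Proof.* By Lemma 1, (3) holds with $\sum_nc_n\le\theta:=(1-L)/5$. Put $\epsilon_t=\|x^t-x^{*,t}\|_{\rm ms}$ and $\rho_t=\|r^t\|_{\rm ms}$. From (2),
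$$v_{t+1}\le\gamma(2\epsilon_t+\rho_t+e_f),\qquad\epsilon_{t+1}\le(1-\gamma(1-L))\epsilon_t+\gamma(\rho_t+e_f)+\sigma.$$
Let bars denote maxima over times up to $t$. The first inequality and (3) give $\bar\rho_t\le\theta(2\bar\epsilon_t+\bar\rho_t+e_f)$, so $\bar\rho_t\le\frac{1-L}4(2\bar\epsilon_t+e_f)$. Therefore
$$\epsilon_{t+1}\le\Big(1-\frac{\gamma(1-L)}2\Big)\bar\epsilon_t+\frac54\gamma e_f+\sigma.$$
This shows that $\epsilon_t$, $\rho_t$ and $v_t$ are bounded. Since the weights are summable, the same inequalities hold with upper limits in place of maxima. They give $\limsup\epsilon_t\le(\frac52e_f+2\sigma/\gamma)/(1-L)$. ∎

**Remark 1.** Without drops, the usual bound is $(e_f+\sigma/\gamma)/(1-L)$; see [1, Theorem 1] for $\gamma=1$. In the static noiseless case, (8) gives mean-square convergence.

**Theorem 2.** Under Assumptions 1–3, suppose that $f_i^t(x)=\Pi_i^t\big((Q^tx)_i\big)$, where $\|Q^t\|\le L$ and each $\Pi_i^t$ is $1$-Lipschitz. If $\gamma L\le q(1-L)/(20\sqrt p)$, then (8) holds for every network.

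*Proof.* Write $Q=Q^t$. By (4), $\|r^t\|\le\sum_n\|\Xi_n\|$, where
$$(\Xi_n)_i=\sum_{j\ne i}\mathbb 1\{a_{ij}^t>n\}\,Q_{ij}\Delta_j^{t-n}.$$
The indicators are independent of each other and of $\Delta^{t-n}$, with mean $\pi=p^{n+1}$. The block off-diagonal part of $Q$ has norm at most $2L$, and $\sum_{i,j}\|Q_{ij}z_j\|^2\le L^2\|z\|^2$. Separating mean and variance gives
$$\mathbb E\|\Xi_n\|^2\le\big(4\pi^2+\pi(1-\pi)\big)L^2v_{t-n}^2\le4\pi L^2v_{t-n}^2.$$
Hence (3) holds with $\sum_nc_n\le4\gamma L\sqrt p/q\le(1-L)/5$, and the proof of Theorem 1 applies. ∎

## III. Divergence above the Threshold

In this section the graph is complete, so $d=N$, and $w=0$.

**Assumption 4.** We have $q\min\{Np^3,\sqrt N\}\ge100\ln N$, $L<1$, and $\gamma L\ge100\Lambda/q^2$.

The first condition holds for every fixed $p$ once $N$ is large. It forces $N>10^6$.

The construction lets the iterates record recent drops so well that a local copy reveals which agent holds it. The map can then put its whole output in that agent's block, for all $N$ agents at once. This gain in turn keeps the record accurate.

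### A. Identifying an Agent from Its Copy

By Lemma 3, fix $k\ge3$ with $A_k,B_k\le\Lambda$. Then $qNp^k\ge q\Lambda^{-2}\ge100\ln N$, and $k\le(\ln N)/q\le\sqrt N/100$. Set
$$R:=\frac q{4\Lambda},\qquad n_0:=\frac{q^2N}2,\qquad\kappa:=\frac{2R^2}{n_0}=\frac1{4N\Lambda^2},\qquad\lambda:=2^{1/k}.$$
These satisfy
$$R\ge25,\qquad8R^2\le n_0,\qquad3R^2\le qNp^k/4,\qquad R^2\kappa^{k-2}\le(B_k/\Lambda)^{2k-2}\le1. \tag{9}$$

The Gaussian kernel is positive semidefinite [13]. Every finite subset of a Euclidean space therefore admits a map $\Psi$ to unit vectors with
$$\|\Psi(u)-\Psi(u')\|^2=\varphi(\|u-u'\|^2),\qquad\varphi(s):=2\big(1-e^{-s/(2R^2)}\big).$$
The function $\varphi$ is increasing, and $\varphi(s)\le s/R^2$. By concavity,
$$\varphi(s)\le1\ \Longrightarrow\ s\le2R^2\varphi(s). \tag{10}$$

Fix a unit vector $\psi_*$ and define recursively
$$\psi_{i,0}^t:=\psi_*,\qquad u_{i,n}^t:=(\xi_{ij}^t\psi_{j,n}^t)_j,\qquad\psi_{i,n+1}^{t+1}:=\Psi_n(u_{i,n}^t),$$
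up to depth $k-1$. Here $\Psi_n$ is the map above on the finite set of all possible values of $u_{i,n}^t$. Thus $\psi_{i,n}^t$ is a fixed function of $i$ and $\xi^{t-n},\dots,\xi^{t-1}$. All these unit vectors can be placed in one finite-dimensional space $\mathcal H$. Abbreviate
$$\psi_i^t:=\psi_{i,k-1}^t,\qquad u_i^t:=u_{i,k-1}^t,\qquad b_i^t:=(\mathbb 1\{a_{ij}^t=k-1\})_j.$$

A *history* is a value of $\xi$. With $\tau=t-k+1$, call it *good at $t$* if the following hold.

- (G1) For all agents $l,l'$ and all $\tau\le s\le t$, at least $n_0$ agents $j$ have $\xi_{lj}^s=\xi_{jl'}^{s-1}=1$.
- (G2) For all $i\ne i'$, at least $3R^2$ agents $j$ have $a_{ij}^t=k-1$ and $\xi_{i'j}^\tau=0$.

This event depends only on $\xi^{t-k},\dots,\xi^t$. The counts are sums of independent indicators, with means at least $q^2N$ and $(N-2)qp^k$ respectively. By Chernoff's bound and (9),
$$\mathbb P(\text{not good at }t)\le kN^2e^{-q^2N/8}+N^2e^{-qNp^k/16}\le N^{-4}. \tag{11}$$

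**Lemma 2.** Consider two histories, the second marked by primes.

(i) For every $i$, $\|\psi_i^{t+1}-\psi_i'^{\,t+1}\|\le\|u_i^t-u_i'^{\,t}\|/R$.

(ii) If the first history is good at $t$ and $i\ne i'$, then $\|u_i^t-u_{i'}'^{\,t}\|\ge R$ or $\|b_i^t-b_{i'}'^{\,t}\|\ge R$.

*Proof.* (i) Block $j$ of $u_{i,n}^t-u_{i,n}'^{\,t}$ has norm $\|\psi_{j,n}^t-\psi_{j,n}'^{\,t}\|$, $1$ or $0$, according to whether both, one or neither of $\xi_{ij}^t,\xi_{ij}'^{\,t}$ equal one. At depth zero the vectors $\psi$ agree. Since $\varphi$ is increasing, induction shows that both $\|\psi_{j,n}^t-\psi_{j,n}'^{\,t}\|$ and $\|u_{i,n}^t-u_{i,n}'^{\,t}\|$ are nondecreasing in $n$. Hence
$$\|\psi_i^{t+1}-\psi_i'^{\,t+1}\|\le\|u_{i,k-2}^t-u_{i,k-2}'^{\,t}\|/R\le\|u_i^t-u_i'^{\,t}\|/R.$$

(ii) Suppose that both distances are below $R$. We trace this closeness backward in time. Assume that for some $0\le n\le k-3$ and some agents $l,l'$,
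$$\|u_{l,k-1-n}^{t-n}-u_{l',k-1-n}'^{\,t-n}\|^2<R^2\kappa^n. \tag{12}$$
This holds for $n=0$ with $(l,l')=(i,i')$.

By (G1), at least $n_0$ agents $j$ have $\xi_{lj}^{t-n}=\xi_{ji'}^{t-n-1}=1$. For one of them, block $j$ contributes less than $R^2\kappa^n/n_0=\kappa^{n+1}/2<1$ to (12). The unprimed block is a unit vector, so the primed block is nonzero and
$$\|\psi_{j,k-1-n}^{t-n}-\psi_{j,k-1-n}'^{\,t-n}\|^2<\kappa^{n+1}/2.$$
By (10), inequality (12) holds for $n+1$ with $l=l'=j$.

After $k-2$ steps we have an agent $j$ with $\xi_{ji'}^{\tau+1}=1$ and
$$\|u_{j,1}^{\tau+1}-u_{j,1}'^{\,\tau+1}\|^2<R^2\kappa^{k-2}\le1.$$
Block $i'$ then gives $\|\psi_{i',1}^{\tau+1}-\psi_{i',1}'^{\,\tau+1}\|<1$. By (10), $\|u_{i',0}^\tau-u_{i',0}'^{\,\tau}\|^2<2R^2$. In other words, fewer than $2R^2$ agents $j$ have $\xi_{i'j}^\tau\ne\xi_{i'j}'^{\,\tau}$.

Now take any $j$ counted in (G2). Either $b_i^t$ and $b_{i'}'^{\,t}$ differ at $j$, or $a_{i'j}'^{\,t}=k-1$, which forces $\xi_{i'j}'^{\,\tau}=1\ne\xi_{i'j}^\tau$. There are fewer than $R^2$ agents of the first kind and fewer than $2R^2$ of the second. This contradicts (G2). ∎

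### B. A Time-Invariant Gradient Map

We use the extension theorem of Wells [14], in the form of [15, Theorem 3.4]. Suppose that $h:Z\to\mathbb R$ and $F:Z\to\mathbb R^m$, with $Z\subset\mathbb R^m$, satisfy
$$h(z')\le h(z)+\tfrac12\langle F(z)+F(z'),z'-z\rangle+\tfrac M4\|z-z'\|^2-\tfrac1{4M}\|F(z)-F(z')\|^2 \tag{13}$$
for all $z,z'\in Z$. Then $h$ extends to $\mathbb R^m$ with an $M$-Lipschitz gradient that equals $F$ on $Z$.

**Theorem 3.** Under Assumptions 2 and 4, there are finite block dimensions, a point $x^0$, and a function $G$ with the following properties. The map $f=\mathrm{id}-\nabla G$ is $L$-Lipschitz, $f(0)=0$, and (2) with $f^t\equiv f$ satisfies
$$\limsup_{t\to\infty}t^{-1}\ln\mathbb E\|x^t\|^2>0.$$

*Proof.* *Step 1: a set of histories.* Each event in (11) is independent of the family of all those at time distance greater than $k$. The Lovász local lemma [16], with weights $2N^{-4}$, shows that a history is good at all times $k,\dots,t$ with probability at least $(1-2N^{-4})^t$.

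The prefix $(\xi^s)_{2-k\le s\le k-1}$ has finitely many values. So there is one value $\omega_0$ such that, for infinitely many $t$,
$$\mathbb P(\text{prefix }\omega_0,\ \text{good at }k,\dots,t)\ge2^{-2kN^2}(1-2N^{-4})^t. \tag{14}$$
Consider only histories with this prefix. Some continuation of $\omega_0$ is good at times $k,\dots,2k$. For $1\le t<k$, (G1) therefore gives each agent at least $n_0$ fresh blocks at time $t$. Likewise, (G2) at time $t+k-1$ gives $\|u_i^t-u_{i'}^t\|\ge R$ for $i\ne i'$.

*Step 2: a planned trajectory.* Let $\delta_0\le1$ be the least distance between distinct points among $0$ and the values of $\psi_i^t$. Choose $K$ so that $\eta:=1/(\lambda^K-1)\le\delta_0/4$.

Each block consists of one scalar and $K$ copies of $\mathcal H$, called slots and indexed modulo $K$. Let $E_s$ place a vector in slot $s$. Let $x_j^0$ have empty slots and scalar part $S_0:=\lambda R\sqrt N/\gamma$. Plan
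$$x_j^{t+1}=(1-\gamma)x_j^t+\lambda^{t+1}E_{t+1}\psi_j^{t+1}.$$
Summing a geometric series gives two facts for $t\ge1$:

- Slot $t$ of $x_j^t$ is within $\eta\lambda^t$ of $\lambda^t\psi_j^t$.
- Slot $t$ of $x_j^s$ has norm at most $\eta\lambda^t$ if $s<t$.

Let $Z$ consist of $0$, of $x^0$, and of all planned copies $y_i^t$ with $t\ge1$. For $t\ge k$, include only histories that are good at $t$. Define $F(0)=0$ and $F(x^0)=(\lambda E_1\psi_j^1)_j$. Let $F(y_i^t)$ have block $i$ equal to $\lambda^{t+1}E_{t+1}\psi_i^{t+1}$ and all other blocks zero. Put $h(z)=\langle F(z),z\rangle$.

Writing $F=F(z)$ and $F'=F(z')$, we claim that
$$\|F-F'\|\le\frac8R\|z-z'\|,\qquad|\langle F'-F,z+z'\rangle|\le\frac8R\|z-z'\|^2. \tag{15}$$
The first inequality also shows that $F$ is well defined.

*Step 3: copies from the same time.* Let $z=y_i^t$ and $z'=y_{i'}'^{\,t}$, with associated vectors $u,b$ and $u',b'$. Slot $t$ and the choice of $\eta$ give $\|z-z'\|\ge\frac12\lambda^t\|u-u'\|$.

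Suppose that $t\ge k$ and $b_j\ne b_j'$. The two ages of block $j$ then differ, and the smaller one, $a$, is at most $k-1$. Slot $t-a$ gives $\|z_j-z_j'\|\ge\frac12\lambda^{t-a}\ge\frac14\lambda^t$. Hence $\|z-z'\|\ge\frac14\lambda^t\|b-b'\|$.

If $i=i'$, Lemma 2(i) gives $\|F-F'\|\le2\lambda\|z-z'\|/R$. If $i\ne i'$, then Lemma 2(ii), or Step 1 when $t<k$, gives $\|z-z'\|\ge\lambda^tR/4$, while $\|F-F'\|=\sqrt2\lambda^{t+1}$. Since $\lambda\le2^{1/3}$, the first part of (15) follows.

The vector $F-F'$ is supported on slot $t+1$ of at most two blocks. There, $z+z'$ has norm at most $3\eta\lambda^{t+1}$. If $F\ne F'$, then $\|F-F'\|\ge\delta_0\lambda^{t+1}$. Thus
$$|\langle F'-F,z+z'\rangle|\le\tfrac34\|F-F'\|^2\le48\|z-z'\|^2/R^2,$$
which gives the second part.

*Step 4: the remaining pairs.* Let $z=y_i^t$, and let $z'$ be an earlier copy, $x^0$, or $0$. Slot $t$ of the $n_0$ fresh blocks of $z$ gives
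$$\|z-z'\|\ge\tfrac12\lambda^t\sqrt{n_0}\ge\lambda^tR.$$
If $z'=x^0$, the scalar part of block $i$ also gives $\|z-z'\|\ge\gamma S_0=R\|F'\|$. In all cases $\|F\|+\|F'\|\le3\|z-z'\|/R$, and
$$|h(z)|,\ |h(z')|\le\eta\lambda^{2t+2}\le\|z-z'\|^2/(2R^2).$$
Now (15) follows from the identity
$$\langle F'-F,z+z'\rangle=\langle F+F',z-z'\rangle+2h(z')-2h(z).$$
For the pair $(x^0,0)$, it follows from $h(x^0)=0$ and $\|x^0\|\ge R\|F(x^0)\|$.

*Step 5: extension.* We have
$$h(z')-h(z)-\tfrac12\langle F+F',z'-z\rangle=\tfrac12\langle F'-F,z+z'\rangle.$$
Thus (15) implies (13) with $M=24/R$. Extend $h$ and set $G(x)=\frac12\|x\|^2-h(x)/\gamma$. Then $f=\nabla h/\gamma$ has Lipschitz constant at most $96\Lambda/(q\gamma)\le L$, and $f(0)=0$.

On the event in (14), induction shows that (2) follows the plan through time $t+1$, so $\|x^{t+1}\|\ge\frac34\lambda^{t+1}$. The result follows because $\lambda^2(1-2N^{-4})\ge(1+1/k)(1-2N^{-4})>1$. ∎

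### C. Almost Sure Divergence

Mean-square growth could be caused by rare events alone. The next result shows that divergence can also occur on almost every sample path. We use Kirszbraun's theorem [17]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Theorem 4.** Let Assumptions 2 and 4 hold with $\gamma=1$. There is a periodic sequence of $L$-Lipschitz maps on a finite-dimensional space, all fixing $0$, such that for every $x^0$ outside a hyperplane,
$$\liminf_{t\to\infty}t^{-1}\ln\|x^t\|>0\quad\text{almost surely.}$$

*Proof.* *Step 1: homogeneous extensions.* Let $U$ be a set of vectors with $N$ blocks, each of norm $0$ or $1$, of which at least $n_0$ are nonzero. Let $\phi$ be a $(\sqrt2/R)$-Lipschitz map from $U$ to unit vectors.

For $z,z'\in U$ and $\rho\ge\rho'\ge0$, put $D=\|\rho z-\rho'z'\|$. Then $D\ge(\rho-\rho')\sqrt{n_0}$, and
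$$\rho'\|z-z'\|\le D+(\rho-\rho')\sqrt N\le(1+\sqrt2/q)D.$$
Hence $\|\rho\phi(z)-\rho'\phi(z')\|\le4D/(qR)$. The map $\rho z\mapsto\rho\phi(z)$ therefore extends to the whole space with Lipschitz constant $16\Lambda/q^2$.

Apply this to $\Psi_n$, on the vectors $u_{i,n}^t$ with at least $n_0$ nonzero blocks, and call the extension $\Phi_n$. Apply it also to the map that sends $(u_i^t,b_i^t)$, for histories good at $t$, to the vector with $\psi_i^{t+1}$ in block $i$ and zeros elsewhere. This map is $(\sqrt2/R)$-Lipschitz by Lemma 2. Call its extension $\Phi$.

*Step 2: one period.* Put
$$\varepsilon=1/N,\quad T_0=\lceil\sqrt N\rceil,\quad W=k(T_0+k+2)\lceil\log_2N\rceil,\quad T=T_0+k+W+1\le N^{3/2}.$$
Let $\rho_s=\varepsilon^s$ for $s\le T_0+k$, and $\rho_{s+1}=\lambda\rho_s$ afterward. Each block has $T-1$ slots, and agent 1 also has a scalar register. Write $z_{j,s}$ for slot $s$ of block $j$ of the argument $z$, and $\varrho$ for its register.

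At each step $s=0,\dots,T-2$ of a period, the new register is $\varepsilon|\varrho|$. All new slots are zero except slot $s+1$, which is filled as follows.

- For $s<T_0$, agent 1 writes $\varepsilon|\varrho|\psi_*$ and the others write zero.
- For $s=T_0$, every agent writes $\varepsilon\sum_{n=1}^{T_0}\varepsilon^{T_0-n}z_{1,n}$.
- For $s=T_0+1+n$ with $0\le n\le k-2$, every agent writes $\varepsilon\Phi_n((z_{j,s})_j)$.
- For $s\ge T_0+k$, agent $i$ writes block $i$ of
$$\lambda\,\Phi\Big(\big(z_{j,s},\ \tfrac{\rho_s}{\rho_{s-k+1}}\|z_{j,s-k+1}\|\big)_j\Big).$$

At step $T-1$, all slots are cleared and the new register is $\varepsilon\|z_1\|$.

We have $\varepsilon\sqrt N\le\Lambda$ and $\rho_s/\rho_{s-k+1}\le2$. Each of these maps therefore has Lipschitz constant at most $42\Lambda/q^2\le L$, and each fixes $0$.

*Step 3: growth.* Let $\bar\varrho$ be the absolute value of the register at the start of a period. Agent 1 always knows its own block, so the register ends the period at no less than $N^{-T}\bar\varrho$.

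Call the period *successful* if every link delivers at least once at times $1,\dots,T_0$, and the history is good at times $T_0+k,\dots,T-1$. In that case, all values from earlier periods are overwritten by time $T_0$. Every agent then writes $\rho_{T_0+1}\bar\varrho\,\psi_*$. Induction shows that agent $i$ holds $\rho_s\bar\varrho\,\psi_{i,n}^s$ in slot $s$ at time $s=T_0+1+n$, for $n\le k-1$.

From time $T_0+k$ on, the argument of $\Phi$ at agent $i$ is $\rho_s\bar\varrho\,(u_i^s,b_i^s)$. The agent therefore writes $\rho_{s+1}\bar\varrho\,\psi_i^{s+1}$. The register ends the period at no less than
$$\varepsilon^{T_0+k+1}\lambda^W\bar\varrho\ge N\bar\varrho.$$

Successes in different periods are independent and equally likely. By (11), a period fails with probability at most $N^2p^{T_0}+TN^{-4}\le2N^{-5/2}$. The increments of $\log_N\bar\varrho$ thus dominate independent, identically distributed variables with mean at least $1-2(T+1)N^{-5/2}>0$. The strong law of large numbers proves the result whenever the initial register is nonzero. ∎

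Let $L^*(N,p)$ be the supremum of the factors $L<1$ for which (2), with $\gamma=1$ and $w=0$, converges in mean square for all block dimensions, all initial points, and all sequences of $L$-Lipschitz maps that fix $0$. Theorems 1 and 3 and Lemma 3 give the main conclusion.

**Corollary 1.** If $q\min\{Np^3,\sqrt N\}\ge100\ln N$, then
$$\frac q{200}\,\Lambda(N,p)\le L^*(N,p)\le\frac{100}{q^2}\,\Lambda(N,p).$$
The lower bound holds for all $N\ge2$ and $p$. In particular, for fixed $p$,
$$L^*(N,p)=\Theta\Big(N^{-1/2}e^{\frac12\sqrt{\ln N\ln(1/p)}}\Big).$$
For $p=p_N\le1/2$, the threshold stays bounded away from zero if $Np^3=O(1)$, and it tends to zero if $Np^3/\ln N\to\infty$.

### D. Scalar Agents

The preceding examples use blocks of large dimension. The threshold also decays polynomially without them, as proved in the Appendix.

**Theorem 5.** For every $p\in(0,1)$ there is $c>0$ such that the following holds for all large $N$. There are $N^{-c}$-Lipschitz maps $f^t:\mathbb R^N\to\mathbb R^N$ fixing $0$, and a point $x^0$, for which (2) with scalar agents and $\gamma=1$ satisfies $\sup_t\mathbb E\|x^t\|^2=\infty$.

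## IV. Examples

### A. Gradient Descent over Lossy Links

Consider the iteration
$$x_i^{t+1}=x_i^t-\alpha\nabla_iG(y_i^t), \tag{16}$$
where $\nabla G$ is $M$-Lipschitz and $G$ is bounded below. Its largest safe step size is of order $\Lambda/M$.

**Corollary 2.** (i) If $\alpha M\le q\Lambda(d,p)/100$, then
$$\sum_{t\ge0}\mathbb E\|\nabla G(x^t)\|^2\le3\,(G(x^0)-\inf G)/\alpha.$$

(ii) Suppose that $q\min\{Np^3,\sqrt N\}\ge100\ln N$ and $300\Lambda(N,p)/q^2\le\alpha M\le3/2$. Then (16) diverges in mean square on the complete graph for some $x^0$ and some $G$ that is $M$-smooth and $(M/3)$-strongly convex.

*Proof.* (i) Iteration (16) is (2) with $f=\mathrm{id}-\nabla G/M$, $\gamma=\alpha M$ and $L=2$. Lemma 1 applies with $\sum_nc_n\le0.28$. Young's convolution inequality gives, for every $T$,
$$\sum_{t<T}\gamma^2\|r^t\|_{\rm ms}^2\le0.28^2\,V,\qquad V:=\sum_{t\le T}v_t^2.$$
Since $\alpha\nabla G(x^t)=\gamma r^t-\Delta^{t+1}$, the descent lemma and the Cauchy–Schwarz inequality yield
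$$\alpha\big(G(x^0)-\mathbb EG(x^T)\big)\ge(1-0.28-\alpha M/2)V\ge0.7V.$$
The same identity gives $\alpha^2\sum_{t<T}\mathbb E\|\nabla G(x^t)\|^2\le1.28^2V$, and the bound follows.

(ii) Apply Theorem 3 with $L=1/2$ and $\gamma=2\alpha M/3$, and multiply the resulting function by $2M/3$. ∎

### B. Time-Varying Quadratic Programs

Let $G^t$ be quadratic, with Hessian between $\mu I$ and $MI$. Let the feasible set $\mathcal X^t$ be a product of closed convex sets, one for each agent. The map
$$f^t(x)=\mathrm{Proj}_{\mathcal X^t}\big(x-\nabla G^t(x)/M\big)$$
has the form required by Theorem 2, with $L=1-\mu/M$. The bound (8) therefore holds with $\gamma=\min\{1,\,q\mu/(20M\sqrt p)\}$ on a network of any size. By comparison, the condition in [1, Section IV-A] requires a regularization parameter of order $M\sqrt{N_d}$.

## V. Conclusion

This paper determined, up to constants, the contraction factor and the gradient step size that a network can tolerate under independent packet drops. For a fixed drop probability, both scale as $N^{-1/2+o(1)}$. Projected affine maps have no such restriction. The divergent examples are worst-case constructions on large networks, and they do not describe typical maps. The exact exponent for scalar agents remains open, as does a matching converse when $1\ll Np^3\lesssim\ln N$. Unequal or correlated drop probabilities were not treated.

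## Appendix

**Lemma 3.** (i) $d^{-1/2}\le\min\{1,A_3\}\le\Lambda\le1$.

(ii) If $dp\ge1$, then $1\le\Lambda\sqrt d\,e^{-\frac12\sqrt{\ln d\ln(1/p)}}\le1/p$.

(iii) If $dp^3\ge1$, then $\Lambda^{-2}\ge\min\{dp^3,\sqrt d\}$, and some $k\ge3$ satisfies $A_k,B_k\le\Lambda$.

*Proof.* The sequence $A_k$ increases to infinity, and $B_k$ decreases from $B_2=1$. Taking $k=2$ gives (i).

For (ii), put $\nu=\sqrt{\ln d/\ln(1/p)}\ge1$. Then
$$\ln(\Lambda\sqrt d)=\tfrac12\ln(1/p)\,\max_{k\ge2}\min\{k+1,\ \nu^2/(k-1)\}.$$
The maximum is at least $\nu$, by taking $k-1=\lfloor\nu\rfloor$. It is at most $\nu+2$, by separating the cases $k-1\ge\nu$ and $k-1<\nu$.

For (iii), monotonicity gives $\Lambda\le\max\{A_3,B_3\}$. By (i), $A_3\le\Lambda$. Take the largest $k$ with $A_k\le\Lambda$. Then $A_{k+1}>\Lambda\ge\min\{A_{k+1},B_k\}$, so $B_k\le\Lambda$. ∎

*Proof of Theorem 5.* Constants depend only on $p$. For large $n$, put $\varepsilon=n^{-1/13}$, $\ell=\lceil C\ln n\rceil$ and $D=n^3$. A *module* has $n^{O(1)}$ scalar agents:

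- $\ell$ *beacons* and $D$ *hubs*;
- for each nonzero label in $\{0,1\}^\ell$, $n^2$ *candidates* of the first kind and $n$ of the second kind;
- $D$ *relays* for each candidate.

A *cycle* lasts six steps. Suppose that all copies of the module's agents are zero before time 1, and that at time 1 the beacons hold the value $1$. Agents output zero unless stated otherwise.

A candidate is *lucky* if its copy of the beacons at time 1 equals its label. Let $\mu$ be the set of lucky candidates, and $\nu$ its subset of the second kind. Draw independent uniform signs $\chi(\mu',h)$ for every set of candidates $\mu'$ and hub $h$. Draw likewise $\chi(\nu',i)$ for every set $\nu'$ of the second kind and candidate $i$ of the first kind.

The following hold with probability $1-O(1/n)$.

1. The numbers of lucky candidates of the two kinds lie in $[n^2/2,2n^2]$ and $[n/2,2n]$. Below, $\mu'$ and $\nu'$ range over sets of these sizes.
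2. For distinct lucky $i$ and $l$, some beacon is received by $i$ at time 1, missed by $i$ at times 2 to 5, and missed by $l$ at time 1.
3. For every hub and lucky candidate, at least $q^2D/2$ of the candidate's relays receive it at time 2 and reach the hub at time 3.
4. For each $\mu'\ne\mu$, every candidate receives at time 4 at least $qD/4$ hubs $h$ with $\chi(\mu,h)\ne\chi(\mu',h)$.
5. For each $\nu'\ne\nu$, every candidate of the second kind receives at time 5 at least $qn^2/8$ lucky candidates $i$ of the first kind with $\chi(\nu,i)\ne\chi(\nu',i)$.
6. Every beacon of the next module receives at time 6 at least $qn/4$ members of $\nu$.

For item 2, summing over labels bounds the expected number of violating pairs by $(n^2+n)^2(1-qp^5)^\ell$. This is at most $1/n$ for large $C$. The other items follow from Chernoff's bound and union bounds, since there are $e^{O(n^2\ln n)}$ sets $\mu'$ and $e^{O(n\ln n)}$ sets $\nu'$. Fix signs for which the failure probability is $O(1/n)$.

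Suppose a rule has outputs of norm at most $\rho'$, and inputs with different outputs are at least $\rho$ apart. By Kirszbraun's theorem it extends to a $(2\rho'/\rho)$-Lipschitz map. Define the following rules on the copies that occur under items 1–6, with $0$ mapped to $0$.

- **Time 1.** On the beacon pattern $z$, output $\varepsilon/n$ at the candidates labeled $z$. The output has norm at most $2\varepsilon$, and distinct patterns are at least $1$ apart.
- **Time 2.** Each relay outputs $\varepsilon/\sqrt D$ times its copy of its candidate. This map is linear, with norm $\varepsilon$.
- **Time 3.** Hub $h$ outputs $\chi(\mu,h)\varepsilon^3/(n\sqrt D)$. The output has norm $\varepsilon^3/n$. By item 3, copies of the relays with different $\mu$ are $\Omega(\varepsilon^2/n)$ apart.
- **Time 4.** Read the hubs and the beacon pattern still held. If exactly one $i\in\mu$ has a label that dominates this pattern entrywise, and $i$ is of the first kind, output $\chi(\nu,i)\varepsilon^4/n$ at $i$. By item 4, inputs with different $\mu$ or different patterns are $\Omega(\varepsilon^3/n)$ apart. By item 2, every lucky candidate of the first kind produces its sign.
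- **Time 5.** Read the candidates of the first kind and the beacon pattern. If exactly one member of $\nu$ has a dominating label, output $\varepsilon^5$ there. Copies of candidate $i$ take values in $\{0,\ \varepsilon/n,\ \chi(\nu,i)\varepsilon^4/n\}$. By item 5, inputs with different $\nu$ are therefore $\Omega(\varepsilon^4)$ apart. By item 2, every member of $\nu$ outputs $\varepsilon^5$.
- **Time 6.** Each beacon of the next module outputs $2\min\{1,\|z\|/(\varepsilon^5\sqrt{qn/4})\}$, where $z$ is its copy of the candidates of the second kind. By item 6 this equals $2$. The Lipschitz constant is $O(\varepsilon^{-5}\sqrt{\ell/n})=O(\varepsilon)$.

All six maps are $O(\varepsilon)$-Lipschitz, and the cycle doubles the beacon value. Cycle $j=0,1,\dots$ uses the rescaled maps $z\mapsto2^jf(2^{-j}z)$. One extra agent with a large initial value starts the first beacons through a linear map of norm $\varepsilon$.

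Use $2J$ modules in rotation, with $J=\lceil C'\ln n\rceil$, and group the cycles into rounds of $J$. Call a round successful if items 1–6 hold in each of its cycles and every link delivers at least once. For large $C'$ and $n$, rounds succeed independently with probability at least $1/2$.

A full round separates any two uses of a module. As long as all rounds succeed, the copies of a module are therefore zero when its next cycle begins. After $j$ rounds, $\mathbb E\|x^t\|^2\ge(4^J/2)^j$. The network has $n^{O(1)}$ agents, and adding idle agents gives the result for all large $N$. ∎
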